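\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\newcommand{\cX}{\mathcal{X}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\EE}{\mathbb{E}}

\title{A One-Inequality Proof of the Reliability Limits for Finite-Alphabet Rereads With Persistent State}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Rereading a molecule reveals its content only through the state that the reads share. Ni, Dong, and Akan proved that the matched posterior, Bayes error, and expected negative log-likelihood (NLL) converge to those of a receiver that is told this state. Their setting has finite alphabets, conditionally i.i.d.\ outputs, distinct emission laws, and independent observed coverage whose count diverges almost surely. We give a simpler proof under the same assumptions. The posterior is at least \(e^{-S}\) times its limit, where \(S\) is the sum of the square-root odds of the wrong states, and the mean of \(S\) is a finite sum of geometric sequences in the number of outputs. All three limits follow from this one inequality. The proof needs no law of large numbers, martingale, continuity argument, or separate treatment of zero probabilities. It also bounds the excess error and excess NLL at every number of passes. The equivalence-class limits for conditionally i.i.d.\ finite-alphabet compound passes follow by substitution.
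\end{abstract}

\begin{IEEEkeywords}
Bhattacharyya coefficient, nanopore protein sequencing, persistent-state channels, posterior consistency.
\end{IEEEkeywords}

\section{Introduction}
\IEEEPARstart{A}{n} error that stays with a molecule cannot be averaged away by reading it again. Suppose canonical content \(X\) determines the law of a persistent state \(U\), and every read depends on \(X\) only through \(U\). The best outcome of rereading is then to learn \(U\), which leaves the uncertainty in \(p(X\mid U)\).

Ni, Dong, and Akan made this precise for partial nanopore protein rereads \cite{Ni}. Their principal limit theorem \cite[Thm.~1]{Ni} identifies the limiting posterior, Bayes error, and expected NLL for finite alphabets, distinct emission rows, and diverging independent coverage. Its compound-pass form \cite[Prop.~1]{Ni} replaces the state by an observational equivalence class. Their proof first eliminates states that are incompatible with an observed symbol. It then applies the strong law to the remaining log-likelihood ratios, uses strict positivity of Kullback--Leibler (KL) divergence, and finishes with continuity and bounded convergence. Doob's consistency theorem \cite{Doob,Miller} offers another short route, which rests on martingale convergence and the existence of a consistent estimator.

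Square roots of likelihood ratios are a classical alternative \cite{Kailath}, and we take that device from earlier work. It underlies Hellinger consistency proofs in Bayesian statistics \cite{BSW,Walker}. Exponential decay of the state entropy goes back to R\'enyi \cite{Renyi} and was sharpened in \cite{Kanaya,RW}. The closest precedents we know are a Bhattacharyya bound on posterior entropy for symmetric binary-input channels \cite[Cor.~IV.1]{RW} and a square-root Lyapunov function for quantum non-demolition measurements \cite[Lem.~2.1]{Cardona}. These two results concern the state itself. Our contribution is to use the square-root odds in a pointwise lower bound on the posterior of \(X\). That bound controls the posterior, the error, and the logarithmic loss simultaneously.

The result is a self-contained proof of \cite[Thm.~1]{Ni} at full strength, consisting of one inequality and one geometric series. It yields an explicit finite-pass bound, and \cite[Prop.~1]{Ni} becomes a special case. For completeness, we also recover the achievable exponents of \cite[Thm.~3, Cor.~1]{Ni} by the usual Chernoff argument.

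\section{Channel Model}
\label{sec:model}
Throughout, alphabets are finite, logarithms are natural, and posteriors are computed under the true law.

\subsection{Compound passes}
\label{sec:compound}
A sequence \(X_{1:L}\) and its persistent state \(U_{1:L}\) have an arbitrary joint law. Given \((X_{1:L},U_{1:L})=(\boldsymbol x,\boldsymbol u)\), the pass records \(D_1,D_2,\ldots\) are independent and identically distributed (i.i.d.) with law \(W_{\boldsymbol u}\). Partial coverage, endpoint noise, and synchronization errors are absorbed in \(W_{\boldsymbol u}\).

Group the positive-probability states according to their laws \(W_{\boldsymbol u}\). Let \(V\) be the class containing \(U_{1:L}\), and let \(W_c\) be the law shared by class \(c\). Summing over the states in \(c\) gives
\begin{equation}
p(\boldsymbol x,c,d_{1:K})=p(\boldsymbol x,c)\prod_{r=1}^{K}W_c(d_r).
\label{eq:class}
\end{equation}
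Different classes have different laws by construction.

\subsection{Aligned outputs with partial coverage}
\label{sec:aligned}
Let \((X,U)\) have law \(J_{xu}\) on \(\cX\times\cU\). Set
\[
p_u=\sum_xJ_{xu},\qquad \cU_+=\{u:p_u>0\},
\]
and write \(\kappa_u(x)=J_{xu}/p_u\) for \(u\in\cU_+\). Sums over states always range over \(\cU_+\).

Given \((X,U)=(x,u)\), the covered outputs \(Y_1,Y_2,\ldots\) are i.i.d.\ with law \(E_u\) on \(\cY\). The coverage indicators \(B_1,B_2,\ldots\) are independent of \(X\), \(U\), and these outputs, as in the molecule-shared factorization \cite[Eq.~(2)]{Ni}. They may depend on one another in any way. With \(N_K=\sum_{k\le K}B_k\), the data after \(K\) passes are \(\cD_K=(Y_{1:N_K},B_{1:K})\). Hence, for \(n=\sum_kb_k\),
\begin{equation}
p(x,u,y_{1:n},b_{1:K})=p(b_{1:K})\,J_{xu}\prod_{j=1}^{n}E_u(y_j).
\label{eq:aligned}
\end{equation}

\section{Reliability Analysis}
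\label{sec:analysis}
\subsection{Posterior, error, and NLL limits}
Write \(P_K(x)=p(X=x\mid\cD_K)\). The Bayes errors with \(\cD_K\) observed and with \(U\) observed are
\[
P_{e,K}=1-\EE\max_xP_K(x),\quad
P_{e,\infty}=1-\sum_u\max_xJ_{xu}.
\]
Define the Bhattacharyya coefficients and their weighted sum by
\begin{align}
\rho_{uv}&=\sum_{y\in\cY}\sqrt{E_u(y)E_v(y)},\nonumber\\
\varepsilon_K&=\sum_{u\ne v}\sqrt{p_up_v}\;\EE\big[\rho_{uv}^{N_K}\big].
\label{eq:eps}
\end{align}
Sums over pairs use ordered pairs, and \(\rho_{uv}^0=1\).

\begin{theorem}[Shared-state limits with a finite-pass bound]
\label{thm:main}
In the finite-alphabet model of Section~\ref{sec:aligned}, let the rows \(E_u\), \(u\in\cU_+\), be pairwise distinct, and let \(N_K\to\infty\) almost surely. For all \(x\in\cX\) and \(u\in\cU_+\), given \(U=u\),
\begin{equation}
P_K(x)\longrightarrow J_{xu}/p_u\quad\text{almost surely}.
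\label{eq:posterior}
\end{equation}
Moreover, \(\varepsilon_K\to0\), and for every \(K\),
\begin{align}
0&\le P_{e,K}-P_{e,\infty}\le\varepsilon_K,
\label{eq:error}\\
0&\le\EE[-\log P_K(X)]-H(X\mid U)\le\varepsilon_K.
\label{eq:nll}
\end{align}
In particular, the Bayes error tends to \(P_{e,\infty}\) and the expected NLL tends to \(H(X\mid U)\).
\end{theorem}

The three limits are the conclusions of \cite[Thm.~1]{Ni}. The bounds are by-products of the proof in the Appendix, which turns on the inequality
\[
P_K(x)\ge e^{-S}\kappa_U(x)\quad\text{for every }x.
\]
Here \(S\) is the sum, over the wrong states, of the square roots of their posterior odds against the true state. Subtraction turns this inequality into a total-variation bound, and taking logarithms turns it into an NLL bound. The mean of \(S\) is exactly \(\varepsilon_K\). For i.i.d.\ Bernoulli-\(h\) coverage, the expectation in \eqref{eq:eps} equals \((1-h+h\rho_{uv})^K\).

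For compound passes, define the sitewise errors
\begin{align}
\cR_K^{\rm Bayes}&=1-\frac1L\sum_{i=1}^L\EE\max_ap(X_i=a\mid D_{1:K}),\nonumber\\
\cR_\infty&=1-\frac1L\sum_{i=1}^L\sum_c\max_ap(X_i=a,V=c),
\label{eq:risks}
\end{align}
and put
\[
\varepsilon_K^W=\sum_{c\ne c'}\sqrt{p(c)p(c')}
\Big(\sum_d\sqrt{W_c(d)W_{c'}(d)}\Big)^{K}.
\]

\begin{corollary}[Equivalence-class limits]
\label{cor:compound}
In the finite-alphabet model of Section~\ref{sec:compound}, for every class \(c\) and sequence \(\boldsymbol x\), given \(V=c\),
\[
p(X_{1:L}=\boldsymbol x\mid D_{1:K})\longrightarrow p(X_{1:L}=\boldsymbol x\mid V=c)
\]
almost surely. Both \(\cR_K^{\rm Bayes}-\cR_\infty\) and
\[
\frac1L\sum_{i=1}^L\Big(\EE[-\log p(X_i\mid D_{1:K})]-H(X_i\mid V)\Big)
\]
lie in \([0,\varepsilon_K^W]\), and \(\varepsilon_K^W\to0\). If the laws \(W_{\boldsymbol u}\) are pairwise distinct and the pairs \((X_i,U_i)\) are i.i.d., the limiting NLL per residue is \(H(X_1\mid U_1)\).
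\end{corollary}

This contains \cite[Prop.~1]{Ni}.

\subsection{Action-aware exponent}
The next statement allows \(V\) to be any finite random variable satisfying \eqref{eq:class}, with zero-probability values removed. The laws \(W_c\) need not be distinct. Fix a maximizer \(a_i(c)\) of \(p(X_i=a\mid V=c)\), and write \(a(c)=(a_i(c))_{i\le L}\). For a maximum a posteriori (MAP) estimate \(\widehat V_K\) of \(V\), let
\begin{align*}
\cR_K^{\rm 2st}&=\frac1L\sum_{i=1}^L\Pr\{a_i(\widehat V_K)\ne X_i\},\\
C_{cc'}&=-\log\inf_{0\le t\le1}\sum_dW_c(d)^{1-t}W_{c'}(d)^t.
\end{align*}
Let \(C_{\rm dec}\) be the least \(C_{cc'}\) with \(a(c)\ne a(c')\), or \(+\infty\) if there is no such pair.

\begin{proposition}[Achievable excess-risk exponent]
\label{prop:exponent}
Under \eqref{eq:class} with finite alphabets, for every \(K\ge1\),
\begin{align}
0\le\cR_K^{\rm Bayes}-\cR_\infty
&\le\cR_K^{\rm 2st}-\cR_\infty\nonumber\\
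&\le\sum_{c,c':\,a(c)\ne a(c')}e^{-KC_{cc'}}.
\label{eq:exponent}
\end{align}
Thus each excess risk \(\Delta_K\) in \eqref{eq:exponent} satisfies \(\liminf_K(-K^{-1}\log\Delta_K)\ge C_{\rm dec}\), where \(-\log0=+\infty\).
\end{proposition}

Taking \(V\) to be the observational class gives \cite[Cor.~1]{Ni}. Taking \(L=1\), \(V=U\), and \(W_u\) to be the one-pass law including the null outcome gives \cite[Thm.~3]{Ni}. The argument for this proposition is Chernoff's \cite{Chernoff}, as used in \cite{Ni}, and we claim no simplification of it.

\begin{table*}[!t]
\caption{Routes to the limits in Theorem~\ref{thm:main}}
\label{tab:routes}
\centering
\footnotesize
\begin{tabular}{p{0.19\textwidth}p{0.37\textwidth}p{0.35\textwidth}}
\toprule
Route & Learning the state & Obtaining the canonical limits\\
\midrule
Log-likelihood ratios \cite{Ni} & Strong law, positivity of KL divergence, and a separate case for unequal supports & Mixture formula, continuity of maximum and entropy, and bounded convergence\\
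Martingales \cite{Doob,Miller} & A consistent estimator and the martingale convergence theorem & The same additional steps\\
Square-root consistency arguments \cite{BSW,Walker} & Square-root moments, a tail bound, and the Borel--Cantelli lemma & The same additional steps\\
Present proof & The geometric series \eqref{eq:series} & Read from \eqref{eq:key}, with finite-pass bounds\\
\bottomrule
\end{tabular}
\end{table*}

\section{Discussion and Limitations}
Table~\ref{tab:routes} compares the available routes. The earlier arguments are already brief when their standard ingredients are quoted, so the gain lies in needing fewer and more elementary ingredients. The only convergence theorem used here is monotone convergence. Zero emission probabilities cause no difficulty because they contribute zero to a square-root sum. The unbounded logarithmic loss is controlled by the same random variable as the posterior.

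The quantity \(\varepsilon_K^W\) sums over pairs of classes, whose number can grow exponentially with \(L\). It may therefore be uninformative for long sequences and few passes. We make no claim that its decay rate is optimal. Exact regret exponents for finite Bayesian decision problems are studied in \cite{MS,ParkLee}. The results of \cite{Ni} on mismatched observation-local decoding, order-\(b\) projection, and calibration address different questions and are not reproved here.

\section{Conclusion}
For finite alphabets, conditionally i.i.d.\ outputs with distinct laws, and diverging independent coverage, one lower bound on the matched posterior proves the shared-state posterior, error, and NLL limits. Its error term has an explicit mean, which bounds both finite-pass gaps. Replacing states by observational classes gives the compound-pass limits.

\appendices
\section{Proofs}
\paragraph{Proof of Theorem~\ref{thm:main}}
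Let \(w_n(v)=p_v\prod_{j\le n}E_v(Y_j)\). Almost surely \(w_n(U)>0\) for all \(n\), so we may define
\[
S_n=\sum_{v\ne U}\sqrt{w_n(v)/w_n(U)},\qquad S=S_{N_K}.
\]

\emph{The inequality.} The coverage factor in \eqref{eq:aligned} cancels in Bayes' rule. With \(w=w_{N_K}\), keeping only the true state in the numerator gives
\begin{equation}
P_K(x)=\frac{\sum_vw(v)\kappa_v(x)}{\sum_vw(v)}
\ge\frac{\kappa_U(x)}{1+S^2}\ge e^{-S}\kappa_U(x).
\label{eq:key}
\end{equation}
The last step is \(\log(1+s^2)\le s\) for \(s\ge0\), which holds because \(2s/(1+s^2)\le1\).

\emph{The series.} Regarded as a function of the word \(y_{1:n}\), \(w_n(u)\) is the probability of \(\{U=u,Y_{1:n}=y_{1:n}\}\). Therefore
\begin{equation}
\EE S_n=\sum_{u\ne v}\sum_{y_{1:n}}\sqrt{w_n(u)w_n(v)}
=\sum_{u\ne v}\sqrt{p_up_v}\,\rho_{uv}^n.
\label{eq:series}
\end{equation}
Distinct rows have \(\rho_{uv}=1-\frac12\sum_y(\sqrt{E_u(y)}-\sqrt{E_v(y)})^2<1\). Hence \(\EE\sum_nS_n<\infty\), so \(S_n\to0\) almost surely. Since \(N_K\uparrow\infty\), also \(S\to0\) almost surely. Conditioning on the independent count \(N_K\) gives \(\EE S=\varepsilon_K\), which tends to zero because \(\rho_{uv}^{N_K}\downarrow0\).

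\emph{The three limits.} By \eqref{eq:key} and \(e^{-S}\ge1-S\), we have \(\kappa_U(x)-P_K(x)\le S\kappa_U(x)\). Both vectors sum to one, so
\[
\max_x|P_K(x)-\kappa_U(x)|\le\sum_x\big(\kappa_U(x)-P_K(x)\big)^+\le S.
\]
This proves \eqref{eq:posterior}, since \(\{U=u\}\) has positive probability. The same bound and the logarithm of \eqref{eq:key} give, respectively,
\[
\max_x\kappa_U(x)-\max_xP_K(x)\le S,\qquad
\log\frac{\kappa_U(X)}{P_K(X)}\le S.
\]
Their expectations are the upper bounds in \eqref{eq:error} and \eqref{eq:nll}. Finally, the equality in \eqref{eq:key} says that \(P_K=\EE[\kappa_U\mid\cD_K]\). Jensen's inequality gives \(\EE\max_xP_K(x)\le\EE\max_x\kappa_U(x)\) and \(\EE[-\log P_K(X)]=\EE H(P_K)\ge\EE H(\kappa_U)=H(X\mid U)\). These are the lower bounds.\hfill\(\square\)

\paragraph{Proof of Corollary~\ref{cor:compound}}
Equation \eqref{eq:class} is \eqref{eq:aligned} with state \(V\), pairwise distinct rows \(W_c\), and \(N_K=K\). Apply Theorem~\ref{thm:main} with \(X=X_{1:L}\) for the posterior limit. Apply it with \(X=X_i\) and average over \(i\) for the two bounds. If the laws \(W_{\boldsymbol u}\) are distinct, each class is a single state. If the site pairs are also i.i.d., then \(H(X_i\mid V)=H(X_i\mid U_{1:L})=H(X_1\mid U_1)\).\hfill\(\square\)

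\paragraph{Proof of Proposition~\ref{prop:exponent}}
The first inequality in \eqref{eq:exponent} is the Jensen step above, which did not use distinct rows. The second holds because the sitewise MAP rule minimizes error. Since \(\cR_\infty\) is the error of the rule \(a(V)\),
\[
\cR_K^{\rm 2st}-\cR_\infty\le\Pr\{a(\widehat V_K)\ne a(V)\}.
\]
Put \(w(c)=p(c)\prod_{r\le K}W_c(d_r)\). The decision \(\widehat V_K=c'\) requires \(w(c')\ge w(c)\). For \(0<t<1\), it follows that
\begin{align*}
\Pr\{V=c,\widehat V_K=c'\}&\le\sum_{d_{1:K}}w(c)^{1-t}w(c')^t\\
&\le\Big(\sum_dW_c(d)^{1-t}W_{c'}(d)^t\Big)^K.
\end{align*}
Under either convention for \(0^0\), the value of the last sum at \(t=0\) or \(t=1\) is at least its limit from inside the interval. The infimum of the right side over \(0<t<1\) is thus \(e^{-KC_{cc'}}\). Summing over the finitely many pairs with \(a(c)\ne a(c')\) proves \eqref{eq:exponent} and the exponent bound.\hfill\(\square\)

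\end{document}
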